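# Message Complexity in the Shuffle Model: Range Queries, Parallel Composition, and Tight Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shuffle model of differential privacy, a histogram or a sum can be estimated with polylogarithmic error from little more than one message per user. For range queries and other multi-query workloads, the number of messages needed has been unknown. The obstacle is that a user's messages may be arbitrarily correlated. We propose the *kernel-bundle reduction*, an information-theoretic amplification theorem that holds under any correlation, and use it to prove a limit on parallel composition. When $K$ tasks share a shuffler of $n$ users and are answered with error $\alpha$, one message conveys only about $\log\max\{n/K,\alpha^2\}$ useful bits, rather than $\log n$. This determines the optimal error of three basic workloads for every budget of $m+\gamma$ messages per user, where $m$ is an integer and $\gamma\in(0,1)$ is fixed. For range queries on $d\ge 8n$ points and $m\ge2$, it is $\tilde\Theta(\min\{\sqrt n,(d/n)^{1/(2m-2)}\})$. Polylogarithmic error on $n^2$ points therefore takes $\Theta(\log n/\log\log n)$ messages. For key-value sums with $n$ keys, the optimal error is $n^{1/(2\cdot3^m)+o(1)}$, and polylogarithmic error takes $\Theta(\log\log n)$ messages. We also settle marginal queries grouped by a key. The lower bounds hold for all one-round protocols.

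## 1 Introduction

In the shuffle model [6, 8, 12], users randomize their data locally, and a shuffler hides who sent each message. Every message has to be anonymized separately, so the number of messages per user is the main cost of a protocol. For the two simplest tasks this cost is essentially minimal. Real summation [15] and frequency estimation on any domain [18] can both be done with polylogarithmic error and $1+o(1)$ messages.

Most workloads consist of many related queries. Range queries, for example, are answered from one histogram for each level of a hierarchy. Wang et al. [24] study *parallel composition* for such workloads: each user answers one sampled query, and all $n$ users share the shuffler. This uses one message, but sampling causes error about $\sqrt n$. Reporting every level removes that error, at the price of one message per level.

Wang et al. also sort multi-message protocols into three types. Type I runs several single-message protocols. Type II sends one input-dependent message together with independent blanket messages. Type III sends correlated messages, and lies outside their analysis. Type III can be much stronger than the others. For real summation, the recursive Type I protocol of [4] has error about $n^{1/(2\cdot 3^m)}$ with $m$ messages, whereas secret sharing gives constant error with a constant number of messages [4, 16, 17].

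It is natural to hope for a similar saving on range queries, and existing lower-bound methods do not exclude it. They allow every message to carry about $\log n$ bits, since it could have come from any of $n$ users. An input from a domain of size $\mathrm{poly}(n)$ then fits into a constant number of messages.

### 1.1 Our Contributions

First, we prove an amplification theorem for arbitrarily correlated messages (Theorem 4.1). Each user's messages can be split into a *kernel* and several *bundles*. The shuffled output reveals little beyond the kernels, and the splitting is governed by a potential that can be compared with the privacy guarantee.

Second, we derive a limit on parallel composition (Theorem 6.1). Suppose that a protocol answers $K$ parallel copies of a task of Littlestone dimension $D$, with error $\alpha$ somewhat below $\sqrt n$. Then its number of messages satisfies
$$m\ \ge\ \frac{D}{\log_2\max\{n/K,(\alpha+1)^2\}+O(\log D)}.$$
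Accuracy thus shrinks the crowd in which a message can hide, from $n$ users to about $\max\{n/K,\alpha^2\}$.

Third, we determine the trade-off between messages and error for three workloads (Table 1). For range queries and key-value sums, the optimum is attained by combining Types I and II. Correlated messages therefore do not improve the exponent.

**Table 1.** Optimal error with $m+\gamma$ messages per user. The first two rows are tight up to polylogarithmic factors, and the last up to $n^{o(1)}$.

| workload | optimal error | theorem |
|---|---|---|
| ranges on $d\ge 8n$ points, $m\ge2$ | $\min\{\sqrt n,\ (d/n)^{1/(2m-2)}\}$ | 6.2 |
| $D$ binary attributes, $K$ keys | $1$ if $2^{D/m}\ll n/K$, and $\min\{\sqrt n,\ 2^{D/(2m)}\}$ if $2^{D/m}\gg n/K$ | 6.3 |
| real sums, $K$ keys | $\max\{1,\min\{\nu,\ \nu^3K/n\}\}$, where $\nu=n^{1/(2\cdot3^m)}$ | 6.4 |

The lower bounds allow public randomness, different randomizers for different users, arbitrarily long messages, and arbitrary analyzers. They do not assume that privacy survives user dropouts.

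### 1.2 Organization

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents the kernel-bundle framework. Section 5 applies it to private protocols. Section 6 gives the lower bounds, Section 7 gives the matching protocols, and Section 8 concludes. The appendices contain all deferred proofs.

## 2 Related Work

**Privacy amplification.** The privacy blanket [3], the clone reduction [13], and the variation-ratio reduction [24] analyze independent messages through mixture decompositions. Su et al. [22] point out a gap in the last of these, and we do not rely on it. Our reduction decomposes the set of messages of one user. It bounds mutual information rather than hockey-stick divergence, which is what our lower bounds need.

**Protocols with few messages.** Ghazi et al. [14] answer range queries with polylogarithmic error and polylogarithmically many messages. Luo et al. [19] reduce the number of messages for range queries and data cubes. For sums with $K$ keys, Ghazi et al. [15] obtain constant error per key with $1+\tilde O(K/\sqrt n)$ messages. For large $K$, Luo, Wang and Yi [18] obtain total squared error $\tilde O(n)$ with $1+o(1)$ messages. That guarantee allows error $\sqrt n$ on a single key, whereas we bound the error on every key. Our protocols are assembled from known ideas: hashing with blankets [18], noise atoms [15], recursive digits [4], and hierarchies [10].

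**Multi-message lower bounds.** Beimel et al. [5] and Chen et al. [7] show that, in a private protocol, the $m$ messages of one user reveal about $m\log n$ bits at most. Asi et al. [2] prove message lower bounds for vector summation through reconstruction. Cheu and Ullman [9] allow any number of messages, but assume robustness to dropouts. We know of no earlier bound that excludes $O(1)$ messages with polylogarithmic error for key-value sums, or for ranges on $\mathrm{poly}(n)$ points.

**Techniques.** Separating a kernel from a well-spread remainder is familiar from sunflower lemmas [1]. Exposing variables in a random order follows Radhakrishnan's entropy proof of Brégman's theorem [20]. Bounding a correlation by mutual information follows Russo and Zou [21].

## 3 Preliminaries

Entropies are in nats, and $u_+=\max\{u,0\}$. Throughout, $m\ge1$ is an integer, $\gamma\in(0,1)$ is a constant, $0<\epsilon\le1$, and $\delta>0$.

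Constants in $O(\cdot)$ may depend on $\gamma$ only. The notations $\tilde O$ and $\tilde\Theta$ hide polynomials in $1/\epsilon$, $\log(1/\delta)$, $\log n$, and, where they occur, $\log d$ or $D$. These polynomials do not depend on $m$.

**Definition 3.1 (Workloads).** A *query* is a function $\theta:\mathbb X\to[0,1]$. Its value on a dataset $X$ is $\theta(X)=\sum_i\theta(x_i)$. A *workload* is a set of queries. The *$K$-fold parallel composition* of a workload $\mathcal C$ has inputs $(\text{key},x)\in[K]\times\mathbb X$. Its queries are $\mathbb 1[\text{key}=j]\,\theta(x)$, for $j\in[K]$ and $\theta\in\mathcal C$.

**Definition 3.2 (Littlestone dimension).** A workload of $\{0,1\}$-valued queries has *Littlestone dimension at least $D$* if there are points $x_z$, for $z\in\{0,1\}^D$, and queries $\theta_v$, for binary strings $v$ of length less than $D$, such that $\theta_{z^1\cdots z^t}(x_z)=z^{t+1}$ for all $z$ and all $t<D$.

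**Lemma 3.3 (Entropy bounds).**

1. A random multiset in which each element $B$ has mean multiplicity $u_B$ has entropy at most $\sum_B\big(u_B\ln(e/u_B)+u_B^2\big)$.
2. An integer variable $\zeta$ satisfies $H(\zeta)\le3\sqrt{\mathbb E|\zeta|}$.
3. If a random set $A$ is always contained in a random multiset $P$, then $I(A;P)\ge\mathbb E\ln(1/\rho(A))$, where $\rho(a)=\mathbb P[a\subseteq P]$.

*Proof.* Among nonnegative integer variables of mean $u$, the geometric one has the largest entropy, namely $\ln(1+u)+u\ln(1+1/u)$. This is at most $u\ln(e/u)+u^2$, which gives (1). It is also at most $2\sqrt u$, and a sign adds at most $\min\{1,u\}\le\sqrt u$, which gives (2). For (3), the law of $P$ given $A=a$ is supported on an event of probability $\rho(a)$. Its relative entropy to the law of $P$ is therefore at least $\ln(1/\rho(a))$. ∎

### 3.1 The Shuffle Model of Differential Privacy

A protocol has public randomness $W$ and local randomizers $\mathcal R_1,\dots,\mathcal R_n$ with independent private coins. User $i$ sends a finite multiset $\mathcal R_i(x_i,W)$ of messages from a finite message space of any size. The analyzer sees $W$ and the multiset union $S$ of all messages.

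**Definition 3.4 (Privacy, cost, and error).** The protocol is $(\epsilon,\delta)$-DP if changing one input can raise the probability of any event about $(W,S)$ from $p$ to at most $e^\epsilon p+\delta$. Its *cost* and its *error* are
$$\frac1n\sum_{i}\mathbb E_W\sup_x\mathbb E\big[\,|\mathcal R_i(x,W)|\ \big|\ W\big]\qquad\text{and}\qquad\sup_{X,\theta}\ \mathbb E\,|\hat\theta-\theta(X)|,$$
where $\hat\theta$ is the analyzer's estimate. We write $\alpha_m^*$ for one plus the infimum of the error over all $(\epsilon,\delta)$-DP protocols of cost at most $m+\gamma$.

## 4 The Kernel-bundle Framework

In this section $Y_1,\dots,Y_N$ are independent random sets of at most $m$ messages each, and $S$ is their multiset union. The messages within one set may be correlated in any way.

We assume that $\mathbb P[y\in Y_i]\le\tau$ for all $y$ and $i$. Section 5 arranges this with random tags. We write $o(1)$ for terms that vanish as $\tau\to0$, uniformly over the laws of the $Y_i$, when all other numerical parameters are fixed.

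A *splitting* of a set $y$ consists of a possibly empty *kernel* $\kappa\subseteq y$ and a partition $\mathcal B$ of $y\setminus\kappa$ into nonempty *bundles*. A *rule* assigns a splitting to every pair $(i,y)$. It turns $Y_i$ into $(\kappa_i,\mathcal B_i)$ and defines the intensities
$$\lambda(B)=\sum_i\mathbb P[B\in\mathcal B_i].$$
For a *scale* $r\ge1$, let $\varphi(u)=u\ln(er/u)$ and define the potential
$$\Phi_r=\min_{\text{rules}}\Big\{\sum_iH(\kappa_i)+\sum_B\varphi(\lambda(B))\Big\}.\tag{1}$$
There are finitely many rules, so an optimal rule exists.

Up to a factor $r$, the expression in (1) is the length of a description of the messages of a random $1/r$ fraction of the users. Kernels are described together with their senders, and bundles are described anonymously.

### 4.1 Main Results

Let $\Pi$ be the *pool*, that is, the multiset of the bundles of all users. The pool shows which messages belong to the same bundle, but not who sent them. The kernels $\kappa=(\kappa_i)$ and the pool together determine $S$.

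**Theorem 4.1 (Kernel-bundle reduction).** *Let $r\ge2$ and use an optimal rule. Let each user have a label $z_i$ with at most $Q$ values, such that the pairs $(z_i,Y_i)$ are independent across users. Then*
$$I(z,\kappa\,;\Pi)\ \le\ \Lambda:=\frac{3QNm^2\ln(er)}{r}+o(1).$$
*In particular, $I(z;S)\le\sum_iI(z_i;\kappa_i)+\Lambda$.*

Thus everything outside the kernels leaks only about $N/r$ nats, summed over all users.

### 4.2 Proof Sketch

An optimal rule cannot be improved by moving bundles into a kernel, or by merging bundles. These two facts give pointwise probability ratio bounds, with no assumption on the randomizers.

**Lemma 4.2 (Ratio bounds).** *For an optimal rule, every nonempty family $\mathcal A$ of bundles satisfies*
$$\mathbb P[\mathcal A\subseteq\mathcal B_i\mid\kappa_i]\le e\prod_{B\in\mathcal A}\frac{\lambda(B)}r,\qquad\sum_i\mathbb P[\mathcal A\subseteq\mathcal B_i]\le er\prod_{B\in\mathcal A}\frac{\lambda(B)}r.$$

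We then add the users to the pool in a random order. Once many more than $N/r$ users have arrived, Lemma 4.2 shows that a family of bundles is scarcely more likely to be present than it would be in a Poisson process. So even given all labels and kernels, the pool has almost the largest entropy that its intensities allow. The full proofs are in Appendix A.

### 4.3 Accuracy and the Potential

Estimating many disjoint sums accurately takes more information than the pool leaks. The kernels must then nearly determine the labels.

**Lemma 4.3 (Accuracy forces informative kernels).** *In Theorem 4.1, let $z_i\in\{0,\dots,Q-1\}$. Partition the users into $J$ possibly empty cohorts of size at most $k$. Suppose that, for each cohort $g$, a randomized function of $S$ estimates $\sum_{i\in g}z_i$ with mean absolute error $a_g$. Put $\Delta_i=\mathbb E\,|z_i-\mathbb E[z_i\mid\kappa_i]|$. Then*
$$\sum_i\Delta_i\le6\sqrt k\sum_ga_g+2Qk\sqrt{J\Lambda},\qquad H(z_i\mid\kappa_i)\le5\sqrt{\Delta_i}.$$

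The potential also has an explicit approximation. Let each user have a discrete side variable $U_i$, and define
$$f_i(\kappa\mid u)=\mathbb P[\kappa\subseteq Y_i\mid U_i=u],\qquad f(B)=\sum_i\mathbb P[B\subseteq Y_i],$$
$$\Psi_i(y\mid u;r)=\min_{\text{splittings }(\kappa,\mathcal B)\text{ of }y}\Big\{\ln\frac1{f_i(\kappa\mid u)}+\sum_{B\in\mathcal B}\ln\frac r{f(B)}\Big\}.\tag{2}$$

**Lemma 4.4 (Explicit form of the potential).** *Let $r\ge1$ be an integer, and partition the users into cohorts of size at most $r$. Suppose that $U_i$ is common to each cohort and independent across cohorts. Given $U=(U_i)$, let the $Y_i$ satisfy the assumptions of this section, with the law of $Y_i$ depending only on $U_i$. Write $\Phi_r(U)$ for their potential. Then*
$$\Big|\,\mathbb E\,\Phi_r(U)-\sum_i\mathbb E\,\Psi_i(Y_i\mid U_i;r)\Big|\le O(Nm\ln2m)+o(1).$$
*For $r=1$, the same bound holds with $H(S\mid U)$ in place of $\mathbb E\,\Phi_1(U)$.*

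The proofs are in Appendices B and C. The sum of the $\mathbb E\,\Psi_i$ depends only on the laws of the pairs $(U_i,Y_i)$, and not on the cohorts. We can therefore use privacy on independent inputs, use accuracy on clustered inputs, and compare the two.

## 5 Privacy and Accuracy Constraints

Fix an $(\epsilon,\delta)$-DP protocol of cost at most $m+\gamma$.

**Hard inputs.** We use inputs of the form $(\text{key},z^1,\dots,z^D)\in[K]\times\{0,\dots,Q-1\}^D$. Write $U^t=(\text{key},z^1,\dots,z^t)$ for a prefix.

For an integer $1\le k\le n$, split the users into $J=\lceil n/k\rceil\le2n/k$ cohorts of size at most $k$. In the distribution $\mathcal D_{t,k}$, each cohort draws an independent uniform prefix $U^t$. Each member then completes it with independent uniform digits.

The protocol *resolves level $t$ with error $a$ at size $k$* if the following holds under $\mathcal D_{t,k}$. For every cohort $g$, the sum $\sum_{i\in g}z_i^{t+1}$ can be estimated with mean absolute error at most $a$ from $W$, $S$, and the prefixes of all cohorts.

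**Active users.** Let $\mu_i(w)=\sup_x\mathbb E|\mathcal R_i(x,w)|$. By Markov's inequality, on every input user $i$ sends at most $m$ messages with probability at least $(1-\mu_i(w)/(m+1))_+$. The average of these bounds over $i$ and $W$ is at least
$$c=\frac{1-\gamma}{m+1}.$$
Scale them down to numbers $c_i(w)$ whose average is exactly $c$. Then we have a mixture decomposition
$$\mathcal R_i(x,w)=c_i(w)\,\mathcal R_i'(x,w)+(1-c_i(w))\,\mathcal R''_i(x,w),$$
in which $\mathcal R_i'$ never sends more than $m$ messages.

Call a user *active* if it uses $\mathcal R'_i$. Let $A$ be the set of active users, and let $\omega=(W,A)$. Then $\omega$ is independent of the inputs, and $\mathbb E|A|=cn$.

For $i\in A$, form $Y_i$ by attaching distinct uniformly random tags from $[T]$ to the user's messages. Given $\omega$, Section 4 applies with $N=|A|$ and $\tau=m/T$. We take $T$ large enough to absorb all $o(1)$ terms.

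**Profiles.** Draw $\omega$ with probability weighted by $|A|$. Then draw a uniform user $i\in A$, a uniform input, and $Y_i$. An expectation under this law has the form $(cn)^{-1}\mathbb E_\omega\sum_{i\in A}$. Define the random functions
$$\psi_t(s)=\Psi_i(Y_i\mid U^t;e^s),\qquad s\ge0,\quad0\le t\le D,$$
where (2) is computed given $\omega$, for the active users with uniform inputs.

**Proposition 5.1.** *Assume $\delta D\ln Q\le2$, and let $0\le t\le D$.*

*(a) The function $\psi_t$ is concave and piecewise linear, with slopes in $\{0,\dots,m\}$. Moreover, $\psi_t\ge\psi_0-t\ln Q$ everywhere.*

*(b) (Privacy.) $\ \mathbb E\,(\psi_0(0)-\psi_t(0))_+=O(m\ln2m)$.*

*(c) (Accuracy.) Suppose that levels $0,\dots,t-1$ are resolved with error $a$ at size $k$. For an integer $r\ge\max\{k,2\}$, put*
$$\Delta=\frac{ma}{\sqrt k}+(Qm)^{3/2}\sqrt{\frac{k\ln(er)}r}.$$
*Then*
$$\mathbb E\,[\psi_0(\ln r)-\psi_t(\ln r)]\ge t\ln Q-O\big(t\sqrt\Delta+m\ln2m\big).$$

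The proof is in Appendix D. Part (b) says that the digits are almost hidden at scale $1$. Part (c) says that they are almost fully visible at a scale slightly above $k$. Part (a) limits how fast they can become visible.

## 6 Parallel Composition in the Shuffle Model

**Theorem 6.1 (Limit of parallel composition).** *There is a constant $C=C(\gamma)$ with the following property. Let $\mathcal C$ have Littlestone dimension at least $D\ge2$, and let $\delta\le1/D$. Suppose that an $(\epsilon,\delta)$-DP protocol of cost at most $m+\gamma$ answers the $K$-fold parallel composition of $\mathcal C$ with error $\alpha$, where $\alpha+1\le\sqrt n/D^2$. Then*
$$2^{D/m}\le D^{C}\max\{n/K,\ (\alpha+1)^2\}.$$

*Proof.* Take $Q=2$, and identify $z\in\{0,1\}^D$ with the point $x_z$ of Definition 3.2. Let
$$k=\min\big\{n,\ \lceil D^4\max\{n/K,(\alpha+1)^2\}\rceil\big\}.$$
We may assume that $m\le D$ and $k\le2^D$, since otherwise the claim is immediate.

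Consider a cohort with digit prefix $v$ under $\mathcal D_{t,k}$. If no other cohort has its key, the required sum is the value of $\theta_v$ on that key, and the protocol estimates it with error $\alpha$. Otherwise we output the mean of the sum, with error at most $\sqrt k/2$. The second case has probability at most $2n/(kK)$, and it cannot occur when $k=n$. So every level is resolved with error $a\le2\sqrt k/D^2$.

Take $r=kD^6$. Then $\ln(er)=O(D)$, and so $\Delta=O(m/D^2)$. Applying parts (c), (a) and (b) of Proposition 5.1 in that order,
$$
\begin{aligned}
D\ln2-O(m\ln2m)&\le\mathbb E[\psi_0(\ln r)-\psi_D(\ln r)]\\
&\le\mathbb E[\psi_0(0)-\psi_D(0)]+m\ln r\\
&\le m\ln r+O(m\ln2m).
\end{aligned}
$$
Hence $2^{D/m}\le r(2m)^{O(1)}\le kD^{O(1)}$. ∎

We now turn to the three workloads. All upper bounds below are proved in Section 7.

### 6.1 On Range Queries

Here the domain is $[d]$, and the queries are the indicators of intervals.

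**Theorem 6.2.** *Let $d\ge8n$ and $\delta\le1/\log_2d$. For every $m\ge2$,*
$$\alpha_m^*=\tilde\Theta\Big(\min\Big\{\sqrt n,\ (d/n)^{\frac1{2m-2}}\Big\}\Big).$$
*For $m=1$, we have $\alpha_1^*=\tilde\Theta(\sqrt n)$ as soon as $d>4n(\log_2d)^C$.*

*Proof of the lower bound.* Let $L=\log_2d$, and suppose that a protocol has error $\alpha$ with $\alpha+1\le\sqrt n/L^2$. Put
$$K=\lceil n/(\alpha+1)^2\rceil,\qquad D=\lfloor\log_2(d/K)\rfloor\ge2.$$
The domain contains $K$ disjoint blocks of length $2^D$. The intervals in one block have Littlestone dimension at least $D$: take $\theta_v$ to be the dyadic interval with prefix $v1$. Theorem 6.1 gives
$$\frac{d(\alpha+1)^2}{4n}\le2^D\le L^{Cm}(\alpha+1)^{2m}.$$
For $m\ge2$, this yields $\alpha+1\ge L^{-C}(d/4n)^{1/(2m-2)}$. For $m=1$, it yields $d\le4nL^C$. ∎

For example, let $d=n^2$, $\epsilon=1$ and $\delta=n^{-2}$. The optimal errors for $m=2,3,4$ are about $n^{1/2}$, $n^{1/4}$ and $n^{1/6}$. Polylogarithmic error takes $\Theta(\log n/\log\log n)$ messages, although point queries on the same domain need only $1+o(1)$ [18].

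For $m=1$ there is a threshold near $d=n$, since Section 7 gives error $\tilde O(1)$ whenever $d\le n/\tilde O(1)$.

### 6.2 On Marginal Queries

Each user holds a key in $[K]$ and $D\ge2$ binary attributes. A query counts the users who have a given key and a given attribute.

**Theorem 6.3.** *Let $\delta\le1/D$. If $2^{D/m}>D^Cn/K$, then $\alpha_m^*=\tilde\Theta(\min\{\sqrt n,2^{D/(2m)}\})$. If $2^{D/m}$ is below $n/K$ by a suitable $\tilde O(1)$ factor, then $\alpha_m^*=\tilde O(1)$.*

The lower bound is Theorem 6.1 applied to the $D$ coordinate queries. The two upper bounds show that both terms of the maximum in Theorem 6.1 are needed.

### 6.3 On Key-value Sums

Each user holds a key in $[K]$ and a value in $[0,1]$. A query is the sum of the values with a given key.

**Theorem 6.4.** *Let $\delta\le1/\ln n$, $\nu=n^{1/(2\cdot3^m)}$, and $\alpha_0=\max\{1,\min\{\nu,\nu^3K/n\}\}$. For all $m$ and $K$,*
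$$\alpha_0\,e^{-O((\ln n)^{4/5})}\le\alpha_m^*\le\tilde O(\alpha_0).$$

For $K\ge n$, the rate of the recursive protocol of [4] is therefore optimal among all protocols, although secret sharing beats it for $K=1$. With $K\ge n$, $\epsilon=1$ and $\delta=n^{-2}$, polylogarithmic error takes $\Theta(\log\log n)$ messages. For $m=1$, the theorem shows that the threshold $K\approx\sqrt n$ in [15] is inherent.

Appendix E proves the lower bound by using Proposition 5.1 at many scales. The slope of $\psi_0$ can drop at most $m$ times, and each drop can at most triple the number of digits that the protocol resolves.

## 7 Matching Protocols

Each protocol runs at most $m$ components on disjoint message spaces. A component uses privacy budget $(\epsilon/m,\delta/m)$, one input-dependent message per user, and at most $n'=\lfloor\gamma n/m\rfloor$ blanket messages in total. The blanket draws are assigned to users in any fixed way.

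We may assume that $m=\tilde O(1)$, because the claimed bounds are already $\tilde O(1)$ at such an $m$. We may also assume that $n$ exceeds any fixed $\tilde O(1)$ quantity, because error $n$ is trivial.

**Lemma 7.1 (Hashed component, after [18]).** *On any finite domain, one component gives frequency estimates that are unbiased, pairwise uncorrelated, and of variance $\tilde O(1)$.*

*Proof.* Let $B\ge2$ be the largest power of two with $n'/B\ge32\ln(2m/\delta)(m/\epsilon)^2$. A user holding $x$ sends $(h,h(x))$, where $h$ is a fresh 3-wise independent hash function into $[B]$. Each of the $n'$ blanket messages is a uniform pair $(h,y)$.

Theorem 3.1 of [18] states the following for $\epsilon'\le3$. One ball that is uniform on an input-dependent $1/B$ fraction of the bins, mixed with $n'$ uniform balls, is $(\epsilon',\delta')$-DP if $n'/B\ge32\ln(2/\delta')/\epsilon'^2$. This gives privacy.

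Estimate the frequency of $v$ by summing $(B\cdot\mathbb 1[h(v)=y]-1)/(B-1)$ over all messages $(h,y)$. A user holding $v$ contributes exactly $1$. Every other contribution has mean $0$ and variance $1/(B-1)$. Contributions to different items are uncorrelated by 3-wise independence. The variance is at most $2n/(B-1)=\tilde O(1)$. ∎

A *move* is a pair $(P,P')$ of multisets of at most two items each. We identify multisets with their count vectors.

**Lemma 7.2 (Exchange component).** *Fix a set of moves and an item $y_0$. Suppose that, for every item $y$, the vector $\{y\}-\{y_0\}$ is the sum of $P-P'$ over at most $\ell$ distinct moves. Let every user send its item unchanged. For every move, let $t$ blanket draws each send $P$ or $P'$ with probability $1/2$. For some $t=\tilde O(\ell^2)$, this is $(\epsilon/m,\delta/m)$-DP. Every query $\theta$ has an unbiased estimate of variance $\frac t4\sum_{\text{moves}}(\theta(P)-\theta(P'))^2$.*

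*Proof.* Up to a fixed vector, the output is the data histogram plus $\sum_eZ_e(P_e-P'_e)$, with independent $Z_e\sim\mathrm{Bin}(t,1/2)$. This gives the variance. Changing one item has the same effect as shifting at most $2\ell$ of the $Z_e$ by $\pm1$. Such a binomial and its shift are $(\epsilon',\delta')$-indistinguishable for some $t=O(\epsilon'^{-2}\ln(2/\delta'))$ [11]. Basic composition completes the proof. ∎

**The tree component.** On the items $0,\dots,B-1$, use the moves $(\{y\},\{y'\})$, where $y'$ is $y$ with its lowest nonzero bit cleared. Then $\ell=\lceil\log_2B\rceil$. A prefix query is changed by at most one move for each bit position. So there is a number $B_0=n/\tilde O(1)$ such that one component answers all range queries on $B_0$ items with error $\tilde O(1)$.

**Range queries.** For $m\ge2$, divide the domain into $B_0$ blocks. Refine each block $m-1$ times, with branching factor $b=\lceil(d/B_0)^{1/(m-1)}\rceil$. A user reports its block through the tree component, and its node on each further level through a hashed component. An interval is a range of blocks together with fewer than $2b$ nodes per level. The error is therefore $\tilde O(\sqrt b)=\tilde O((d/n)^{1/(2m-2)})$.

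For error $\tilde O(\sqrt n)$ with $m=1$, each user reports its node on one random level of the binary hierarchy through a hashed component, as in [10, 24]. The analyzer rescales by the number of levels.

**Marginal queries.** Split the attributes into at most $m$ blocks of $b=\lceil D/m\rceil$ bits. Report (key, block) through a hashed component. A marginal is a sum of at most $2^b$ frequencies, so its error is $\tilde O(2^{b/2})$. Reporting one random attribute instead gives error $\tilde O(\sqrt n)$.

If $K2^b\le n/\tilde O(1)$, apply Lemma 7.2 to the items $(j,u)\in[K]\times\{0,1\}^b$, with $y_0=(1,0)$. Writing $e_l$ for the unit vectors, use the following moves:

- $(\{(j,0)\},\{(1,0)\})$ for $j\ne1$;
- $(\{(j,e_l)\},\{(j,0)\})$ for all $j$ and $l$;
- $(\{(j,u),(j,0)\},\{(j,u-e_l),(j,e_l)\})$, where $u$ has at least two ones and $l$ is the position of its first one.

Removing the ones of $u$ in turn shows that $\ell\le2b+1$. Each marginal is changed by exactly one move, so its error is $\tilde O(1)$.

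**Key-value sums.** Fix a target $a\ge1$ and an integer base $b_1$ with $ab_1\ge\nu^3$. Let $p_j=b_1\cdots b_j$, where $b_j=\lceil ap_{j-1}\rceil^2$ for $j\ge2$. Then $ap_j\ge(ap_{j-1})^3$, and so $ap_m\ge\sqrt n$.

Each user rounds its value without bias to a multiple of $1/p_m$. This causes error at most $\sqrt n/p_m\le a$. The user writes the result as $\sum_ju_j/p_j$ with integers $0\le u_j\le b_j$, and reports $(\text{key},u_j)$ through component $j$.

For $j\ge2$ we use a hashed component. It contributes error $\tilde O(b_j^{3/2}/p_j)=\tilde O(a)$. For the first digit there are two choices.

- Use a hashed component with $a=\nu$ and $b_1=\lceil\nu^2\rceil$. It contributes $\tilde O(\sqrt{b_1})=\tilde O(\nu)$.
- If $K\le B_0/4$, use the tree component with $b_1=\lfloor B_0/K\rfloor-1$ and $a=\max\{1,\nu^3/b_1\}$. The sum of $u_1/b_1$ over a key is an average of $b_1$ range queries, so it contributes $\tilde O(1)$.

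The better available choice has error $\tilde O(\alpha_0)$.

## 8 Conclusion

We have shown that accuracy limits the anonymity that parallel tasks can share, however their messages are correlated. This determines the trade-off between messages and error for range queries, grouped marginals, and key-value sums.

Our bounds leave polylogarithmic gaps, and a subpolynomial gap for sums. The matching protocols use the extra fraction $\gamma>0$, so we do not determine the optimum when every user sends exactly $m$ messages. Multidimensional ranges and interactive protocols also remain open.

## A Proofs of Lemma 4.2 and Theorem 4.1

**Proof of Lemma 4.2.** The function $\varphi$ is concave with $\varphi(0)=0$, and hence subadditive. Concavity also gives
$$\varphi(\lambda-u)\le\varphi(\lambda)-u\ln(r/\lambda)\qquad(0<u\le\lambda).$$

For the first bound, fix a kernel value $\kappa$ of probability $p>0$ for user $i$. Let $u=\mathbb P[\mathcal A\subseteq\mathcal B_i\mid\kappa_i=\kappa]$, and assume $u>0$. Whenever $\kappa_i=\kappa$ and $\mathcal A\subseteq\mathcal B_i$, move the bundles of $\mathcal A$ into the kernel.

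The new kernel is a function of the old one and the indicator of this event. The binary entropy of $u$ is at most $u\ln(e/u)$, so $H(\kappa_i)$ grows by at most $pu\ln(e/u)$. Each $\lambda(B)$ with $B\in\mathcal A$ falls by $pu$. Optimality gives
$$\ln(e/u)\ge\sum_{B\in\mathcal A}\ln(r/\lambda(B)),$$
which is the first bound.

The second bound is trivial for $|\mathcal A|=1$. Otherwise let $u=\sum_i\mathbb P[\mathcal A\subseteq\mathcal B_i]>0$, and merge the bundles of $\mathcal A$ whenever one user has all of them. The intensity of their union grows by $u$, which costs at most $\varphi(u)$. Each $\lambda(B)$ with $B\in\mathcal A$ falls by $u$. Optimality gives $\ln(er/u)\ge\sum_{B\in\mathcal A}\ln(r/\lambda(B))$. ∎

**Proof of Theorem 4.1.** We have $\sum_B\lambda(B)^2\le N^2m\tau$, so Lemma 3.3(1) gives
$$H(\Pi)\le\sum_B\lambda(B)\ln\frac e{\lambda(B)}+o(1).\tag{3}$$

Let $V_i=(z_i,\kappa_i)$. Give the users independent uniform arrival times $t_i\in[0,1]$, and let $\Pi_i$ be the pool of the users $j$ with $t_j\le t_i$. Given $V$ and the times, the $\mathcal B_i$ are independent. The arrival of user $i$ therefore raises the conditional entropy of the pool by the conditional mutual information of $\mathcal B_i$ and $\Pi_i$. Hence
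$$H(\Pi\mid V)=\sum_iI(\mathcal B_i;\Pi_i\mid V,t_1,\dots,t_N)\ge\sum_iI(\mathcal B_i;\Pi_i\mid V_i,t_i).\tag{4}$$
The inequality holds because $\mathcal B_i$ is independent of the dropped variables, given $(V_i,t_i)$.

Condition on $V_i=(z,\kappa)$ and $t_i=t$, and put $p=\mathbb P[z_i=z\mid\kappa_i=\kappa]$. Let $\mathcal A$ be a possible value of $\mathcal B_i$, and let $\rho(\mathcal A)$ be the conditional probability that $\mathcal A\subseteq\Pi_i$. Grouping the bundles of $\mathcal A$ by the user who supplies them, the union bound gives
$$\rho(\mathcal A)\le\sum\mathbb P[\mathcal A_0\subseteq\mathcal B_i\mid z,\kappa]\prod_{l\ge1}\Big(t\sum_j\mathbb P[\mathcal A_l\subseteq\mathcal B_j]\Big).$$
The outer sum is over partitions of $\mathcal A$ into a possibly empty block $\mathcal A_0$ and unordered nonempty blocks $\mathcal A_1,\mathcal A_2,\dots$.

Put $a=e/(tr)$, and divide the factor of each block by the product of $t\lambda(B)$ over that block. By Lemma 4.2, the quotients are bounded as follows.

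- A block $\mathcal A_l$ with $l\ge1$ gives at most $a^{|\mathcal A_l|-1}$. For singletons the quotient is exactly $1$.
- A nonempty block $\mathcal A_0$ gives at most $a^{|\mathcal A_0|}/p$.

Ignore the factor $1/p$ for the moment, and build a partition by inserting one bundle at a time. Each bundle either opens a new block, with weight $1$, or joins one of at most $m$ blocks (including $\mathcal A_0$), with weight $a$. The total weight is thus at most $G_t=(1+ma)^m$.

The partition into singletons with $\mathcal A_0$ empty has weight $1$ and carries no factor $1/p$. By Bernoulli's inequality,
$$\frac{\rho(\mathcal A)}{\prod_{B\in\mathcal A}t\lambda(B)}\le1+\frac{G_t-1}p\le G_t^{1/p}.$$

Now apply Lemma 3.3(3) to each term of (4). Since $\mathbb E[1/p]\le Q$,
$$H(\Pi\mid V)\ge\sum_B\lambda(B)\int_0^1\ln\frac1{t\lambda(B)}\,dt-QNm\int_0^1\ln\Big(1+\frac{em}{tr}\Big)dt.$$
The first term equals the sum in (3). With $u=em/r$, the last integral equals $\ln(1+u)+u\ln(1+1/u)$, which is at most $u\ln(er)$ for $r\ge2$. Subtracting from (3) gives $I(V;\Pi)\le\Lambda$. The final claim follows because $S$ is a function of $(\kappa,\Pi)$. ∎

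## B Proof of Lemma 4.3

Let $\xi_i=z_i-\mathbb E[z_i\mid\kappa_i]$ and $\Xi_g=\sum_{i\in g}\xi_i$. Given $\kappa$, the $\xi_i$ are independent and centered, and each lies in an interval of length at most $Q$.

Put $I_g=I((z_i)_{i\in g};\Pi\mid\kappa)$. The cohorts are independent given $\kappa$, so
$$\sum_gI_g\le I(z;\Pi\mid\kappa)\le\Lambda.$$

Subtract $\mathbb E[\sum_{i\in g}z_i\mid\kappa]$ from the estimate for cohort $g$, and let $\sigma\in\{\pm1\}$ be the sign of the result. By the triangle inequality,
$$\mathbb E|\Xi_g|\le\mathbb E[\sigma\Xi_g]+2a_g.$$
The sign $\sigma$ is a randomized function of $(\kappa,\Pi)$. The Donsker–Varadhan inequality and Hoeffding's lemma, applied given $\kappa$, show that for all $s>0$,
$$s\,\mathbb E[\sigma\Xi_g]\le I_g+s^2kQ^2/8.$$
Hence $\mathbb E[\sigma\Xi_g]\le Q\sqrt{kI_g/2}$.

For independent random signs, Khintchine's inequality [23] states that $\mathbb E|\sum_i\pm u_i|\ge(\sum_iu_i^2/2)^{1/2}$. Together with symmetrization and Cauchy–Schwarz, it gives
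$$\mathbb E|\Xi_g|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_{i\in g}\xi_i^2\Big)^{1/2}\ge\frac1{2\sqrt{2k}}\sum_{i\in g}\Delta_i.$$
Thus $\sum_{i\in g}\Delta_i\le6\sqrt k\,a_g+2Qk\sqrt{I_g}$. Summing over $g$ and using Cauchy–Schwarz proves the first claim.

For the second claim, let $\zeta$ be $z_i$ minus the integer nearest to $\mathbb E[z_i\mid\kappa_i]$. Then $|\zeta|\le2|\xi_i|$. Lemma 3.3(2) gives $H(z_i\mid\kappa_i)\le H(\zeta)\le3\sqrt{2\Delta_i}\le5\sqrt{\Delta_i}$. ∎

## C Proof of Lemma 4.4

Write $F=\sum_i\mathbb E\,\Psi_i(Y_i\mid U_i;r)$. Choose a random set $\Gamma$ of users by taking at most one member from each cohort, independently across cohorts, so that each user is taken with probability $1/r$. Let $S_\Gamma$ be the multiset union of their messages. We prove three inequalities:
$$\mathbb E\,\Phi_r(U)\le F+N(m\ln2m+2),\tag{5}$$
$$rH(S_\Gamma\mid\Gamma,U)\le\mathbb E\,\Phi_r(U)+o(1),\tag{6}$$
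$$F\le rH(S_\Gamma\mid\Gamma,U)+Nm\ln(m+1).\tag{7}$$
They imply both claims, because $S_\Gamma=S$ when $r=1$.

**Proof of (5).** Given $U$, use the rule that attains the minimum in (2). Since $\sum_\kappa f_i(\kappa\mid u)\le2^m$, Gibbs' inequality gives
$$H(\kappa_i\mid U)\le\mathbb E\ln\frac{2^m}{f_i(\kappa_i\mid U_i)}.$$
For the bundles, use $\varphi(\lambda)\le\lambda\ln(r/v)+v$, which holds for all $v>0$. Take $v(B)=f(B)m^{-|B|}$. Then
$$\sum_Bv(B)\le N\sum_{s\ge1}\binom ms m^{-s}\le2N,\qquad\sum_B\lambda(B)|B|\ln m\le Nm\ln m.$$
Adding these bounds gives (5).

**Proof of (6).** Given $U$, use an optimal rule. The multiset $S_\Gamma$ is determined by the kernels of the users in $\Gamma$ and by the pool of their bundles. Given $\Gamma$, these kernels have average total entropy $\sum_iH(\kappa_i)/r$. Averaged over $\Gamma$, the pool has mean multiplicities $\lambda(B)/r$. By Lemma 3.3(1), its entropy is at most $\sum_B\varphi(\lambda(B))/r+o(1)$.

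**Proof of (7).** The $Y_i$ are independent given $(\Gamma,U)$, and the law of $Y_i$ depends only on $U_i$. Hence
$$rH(S_\Gamma\mid\Gamma,U)\ge\sum_iI(Y_i;S_\Gamma\mid\Gamma,U,\ i\in\Gamma)\ge\sum_iI(Y_i;S_\Gamma\mid U_i,\ i\in\Gamma).$$
Condition on $i\in\Gamma$ and $U_i=u$. The other cohorts contribute independently of each other and of $Y_i$. Cohort $g$ contributes a superset of $B$ with probability $\sum_{j\in g}\mathbb P[B\subseteq Y_j]/r$. A set $y$ of size at most $m$ has at most $(m+1)^m$ splittings. The union bound therefore gives
$$\mathbb P[y\subseteq S_\Gamma\mid U_i=u,\ i\in\Gamma]\le\sum_{(\kappa,\mathcal B)}f_i(\kappa\mid u)\prod_{B\in\mathcal B}\frac{f(B)}r\le(m+1)^me^{-\Psi_i(y\mid u;r)}.$$
Lemma 3.3(3) now gives (7). ∎

## D Proof of Proposition 5.1

**Part (a).** By (2), $\psi_t$ is a minimum of finitely many affine functions of $s$. The slope of each is its number of bundles. The function $f$ does not depend on $t$, and $f_i(\kappa\mid U^t)\le Q^tf_i(\kappa\mid U^0)$. This gives the stated inequality.

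**Part (b).** Let the inputs $X$ be independent and uniform, and let $U^0$ denote all the keys. Let $S_A$ be the multiset of messages of the active users, without tags.

Apply Lemma 4.4 with $r=1$ and singleton cohorts, once to $U^0$ and once to $U^t$. The difference of the two conditional entropies is at most the information that the tagged messages carry about $X$, given the keys. Averaging over $\omega$,
$$cn\,\mathbb E[\psi_0(0)-\psi_t(0)]\le I(X;S_A\mid U^0,\omega)+O(cnm\ln2m)+o(1).\tag{8}$$
Removing the tags costs only $o(1)$ here. Fully independent tags add no information, they can be coupled to agree with ours except with probability $nm^2/T$, and $X$ ranges over a fixed finite set.

By the chain rule,
$$I(X;S_A\mid U^0,\omega)\le I(X;W,S\mid U^0)+H(A)+H(S_A\mid S).$$
We bound the three terms in turn.

Since the inputs are independent, the first term is at most $\sum_iI(X_i;W,S\mid U^0,X_{-i})$. Fix the conditioning, let $P_x$ be the law of $(W,S)$ when $X_i=x$, and fix one value $x_0$. Privacy gives a decomposition
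$$P_x=(1-\delta)P'_x+\delta P''_x\qquad\text{with}\qquad(1-\delta)P'_x\le e^\epsilon P_{x_0}.$$
Mutual information is convex in the channel, so each summand is at most $\epsilon+\delta+\delta D\ln Q\le4$.

The second term is at most $cn\ln(e/c)$, by subadditivity and concavity of entropy.

For the third term, compare with the law that keeps each message of $S$ independently with probability $c/(1+c)$. Gibbs' inequality gives
$$H(S_A\mid S)\le\mathbb E|S_A|\ln(1/c)+\mathbb E|S|\ln(1+c)\le cnm\ln(1/c)+cn(m+1).$$

Since $1/c=O(m)$, inequality (8) now yields $\mathbb E[\psi_0(0)-\psi_t(0)]\le O(m\ln2m)$.

It remains to bound the negative part. Evaluating $\psi_t(0)$ at the splitting that attains $\psi_0(0)$ gives
$$(\psi_t(0)-\psi_0(0))_+\le\ln\sum_{\kappa\subseteq Y_i}\frac{f_i(\kappa\mid U^0)}{f_i(\kappa\mid U^t)}.$$
The right side is nonnegative because the empty set contributes $1$. Given $(\omega,i,U^t)$, the sum has mean at most $\sum_\kappa f_i(\kappa\mid U^0)\le2^m$. By Jensen's inequality, the negative part has mean at most $m\ln2$. This proves (b).

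**Part (c).** Fix $\omega$, a level $l<t$, and the prefixes $u$ of all cohorts under $\mathcal D_{l,k}$. The active users are then independent. Take an optimal rule for them, and let $z_i=z_i^{l+1}$.

Obtain $u'$ from $u$ by appending one uniform digit to the prefix of each cohort. For each user, this digit and $Y_i$ have the same joint law as $(z_i,Y_i)$ given $u$. Apply the same rule under $u'$. The average kernel entropy of user $i$ becomes $H(\kappa_i\mid z_i)$, and the average intensities are unchanged. Since $\varphi$ is concave,
$$\Phi_r(u)-\mathbb E_{u'}\Phi_r(u')\ge\sum_{i\in A}I(z_i;\kappa_i)\ge\sum_{i\in A}\big(\ln Q-5\sqrt{\Delta_i}\big).\tag{9}$$

Next we build estimators for Lemma 4.3. Given the active users' messages, remove the tags. Sample the inputs of the inactive users given $u$, and sample their messages from the $\mathcal R''_i$. Run the assumed estimator for cohort $g$, and subtract the digits of its inactive members. Averaged over $(\omega,u)$, this reproduces the original experiment, so the error is at most $a$.

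Now use Lemma 4.3 and Jensen's inequality, with $\mathbb E|A|=cn$ and $J\le2n/k$:
$$\frac1{cn}\,\mathbb E\sum_{i\in A}\Delta_i\le\frac{12a}{c\sqrt k}+2Q\sqrt{\frac{6Qkm^2\ln(er)}{cr}}+o(1)=O(\Delta).$$
By Jensen's inequality again, the right side of (9) has mean at least $cn(\ln Q-O(\sqrt\Delta))$.

The prefixes $u'$ have the law of the prefixes under $\mathcal D_{l+1,k}$, so the averaged inequalities (9) telescope over $l=0,\dots,t-1$. The cohorts have size at most $k\le r$, so Lemma 4.4 applies at both ends. Dividing by $cn$ gives (c). ∎

## E Proof of the Lower Bound in Theorem 6.4

We may assume that $n$ is large. We may also assume that $m\le\ln\ln n$, since otherwise $\nu\le e$. Fix a protocol with error $\alpha$, and put
$$Q=\big\lceil e^{(\ln n)^{4/5}}\big\rceil,\quad q=\ln Q,\quad D=\Big\lceil\frac{\ln n}q\Big\rceil,\quad E_0=\ln(\alpha+1),\quad b=\ln\max\{1,n/K\}.$$
The digits encode the value $\sum_lz^lQ^{-l}$. We have $\delta Dq\le2$, so Proposition 5.1 applies.

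**Step 1: accuracy at each scale.** Call an integer $t\ge1$ *admissible* if $2E_0+2tq\le\ln n$. Such a $t$ is at most $D$. For admissible $t$, let
$$k_t=\min\big\{n,\ \lceil\max\{(\alpha+1)^2Q^{2t},\ Qn/K\}\rceil\big\}.$$

Consider a cohort under $\mathcal D_{l,k_t}$ with $l<t$. If its key is unique, take the estimated sum for that key and subtract the contribution of the known prefix. Multiply by $Q^{l+1}$, and subtract the mean contribution of the later digits. This estimates $\sum_{i\in g}z_i^{l+1}$ with error at most $\alpha Q^{l+1}+\sqrt{k_t}/2$.

The key is shared with probability at most $2/Q$. In that case we output the mean, with error at most $Q\sqrt{k_t}/2$. So levels $0,\dots,t-1$ are resolved with error $3\sqrt{k_t}$ at size $k_t$.

Take $r=k_tQ^4$ and $s_t=\ln r$. Then $\Delta=O(m)$, and
$$s_t\le\max\{2E_0+2tq,\ b\}+6q,\qquad s_t\le(D+4)q.$$
Consider the quantities
$$(\psi_0(0)-\psi_t(0))_+\qquad\text{and}\qquad\psi_t(s_t)-\psi_0(s_t)+tq.$$
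By Proposition 5.1 they are nonnegative, and their sum over all admissible $t$ has mean at most $\eta=O(D^2m^2)$. Fix an outcome in which all of them are at most $\eta$. The rest of the argument is deterministic.

**Step 2: breakpoints.** The slope of $\psi_0$ is a nonincreasing integer in $\{0,\dots,m\}$. List the points where it drops as $0<\sigma_1\le\dots\le\sigma_{m'}$, repeating each point according to the size of its drop. Then $m'\le m$.

Let $t$ be admissible, write $s=s_t$, and let $p$ be the right slope of $\psi_0$ at $s+q$. By Proposition 5.1(a) and Step 1,
$$\psi_t(s+q)-\psi_t(s)\ge\psi_0(s+q)-\psi_0(s)-\eta\ge pq-\eta.$$
Concavity of $\psi_t$ then gives $\psi_t(s)\ge\psi_t(0)+s(p-\eta/q)$. Since $\psi_t(0)\ge\psi_0(0)-\eta$,
$$tq-\eta\le\psi_0(s)-\psi_t(s)\le\big(\psi_0(s)-\psi_0(0)-sp\big)+\eta+s\eta/q.$$
The bracket equals $\sum_{\sigma_j\le s+q}\min\{s,\sigma_j\}$. The error terms total at most $(D+6)\eta=O((\ln n)^{3/5}(\ln\ln n)^2)$, which is at most $q$. Hence every admissible $t$ satisfies
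$$(t-1)q\le\sum_{j:\ \sigma_j\le s_t+q}\sigma_j.\tag{10}$$

**Step 3: the recursion.** For $0\le j\le m'$, let $E_j=E_0+\sigma_1+\dots+\sigma_j$, and consider $t=\lfloor(E_j-E_0)/q\rfloor+2$. Then $(t-1)q>\sigma_1+\dots+\sigma_j$.

If this $t$ is admissible, (10) forces $j<m'$ and $\sigma_{j+1}\le s_t+q$. Therefore
$$E_{j+1}\le\max\{3E_j,\ E_j+b\}+11q.\tag{11}$$
So there is a first $j\le m'$ for which $t$ is not admissible. For this $j$ we have $\ln n<2E_j+4q$.

Let $M=\max\{3E_0,E_0+b\}$. Induction on (11) gives $E_i\le3^{i-1}(M+17q)-6q$ for $1\le i\le j$. The bound for $i=1$ also holds for $E_0$. Consequently
$$\ln n\le2\cdot3^{m-1}(M+17q),\qquad\text{that is,}\qquad M\ge3\ln\nu-17q.$$
The two cases in the definition of $M$ give $\alpha+1\ge Q^{-17}\min\{\nu,\nu^3K/n\}$. Since also $\alpha+1\ge1$, the lower bound follows. ∎
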